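# A SHORT PROOF OF PATHWISE OPTIMALITY IN THE ERGODIC CONTROL OF NONDEGENERATE SWITCHING DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Ghosh, Arapostathis and Marcus that a controlled switching diffusion has a stable, nonrandomized Markov policy whose long-run average cost is almost surely minimal. We assume that the coefficients are Lipschitz, the noise is uniformly elliptic, no Markov policy traps the process in a proper set of modes, and some stable policy has finite cost. The running cost is continuous and nonnegative, and either it is near-monotone or the dynamics satisfy a geometric Lyapunov condition. The proof uses neither the convex analysis of occupation measures nor Harnack's inequality, and it solves the Hamilton-Jacobi-Bellman (HJB) equation at the same time. Examples show that the theorem fails under the second Lyapunov condition of the original paper, and that irreducibility for each fixed action does not guarantee a stable optimal policy.

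AMS subject classifications: 93E20, 60J60.

Key words: switching diffusions, pathwise optimality, vanishing discount, Liouville's theorem.

**1. Introduction.** We consider a controlled process $Z=(X,S)$ in $\mathcal X=\mathbb R^d\times\mathcal S$, where $\mathcal S=\{1,\dots,N\}$ is the set of modes. Under a policy $v$ it obeys

$$dX_t=b(Z_t,v_t)\,dt+\sigma(Z_t)\,dW_t,\qquad S\text{ jumps from }i\text{ to }j\ne i\text{ at rate }\lambda_{ij}(X_t,v_t).\tag{1.1}$$

Its average cost up to time $T$ is the random variable

$$J_T(v)=\frac1T\int_0^Tc(Z_t,v_t)\,dt.\tag{1.2}$$

The main theorem of Ghosh, Arapostathis and Marcus [11, Theorems 5.1–5.3] provides a stable, nonrandomized Markov policy $v^*$ and a constant $\rho^*$ such that

$$\lim_{T\to\infty}J_T(v^*)=\rho^*\quad\text{a.s.},\tag{1.3}$$

$$\liminf_{T\to\infty}J_T(v)\ge\rho^*\quad\text{a.s., for every admissible policy }v.\tag{1.4}$$

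We prove this for Lipschitz, uniformly elliptic, irreducible models that have a stable policy of finite cost. We assume either the near-monotonicity condition (C3) or the Lyapunov condition (C1) of [11], both recalled in Section 3. The cost need only be continuous and nonnegative.

The proof in [11] follows the convex analytic method of Borkar and Ghosh [6]. It identifies the limit points of the empirical measures through a uniqueness theorem for the forward equation. It then describes the extreme ergodic occupation measures and removes randomization by Choquet's theorem. The HJB equation is treated separately, using a Krylov–Safonov theory for systems; see also [5], [8]. The later proofs of (1.4) known to us in this generality, with or without switching, also pass through empirical measures [1], [4]. In [3] a gradient estimate takes the place of Harnack's inequality, but for superlinear Hamiltonians, which a compact action space does not produce.

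Our proof is a single passage to the limit, resting on three observations.

1. The discounted value function of the truncated cost $c\wedge n$ is a *bounded* subsolution of the ergodic equation. The strong law for martingales with bounded increments therefore bounds the pathwise cost of every policy from below.
2. After their infima are subtracted, these functions are locally bounded. This follows from a rescaling argument, Liouville's theorem and the scalar strong maximum principle. A minimizing selector for the limit is nonrandomized by construction, and it attains the lower bound.
3. Subtracting from $c$ the generator applied to the cube root of a Lyapunov function changes no long-run average, and it turns (C1) into (C3).

The ingredients have precedents. The vanishing discount method, with minima confined to a compact set, is that of [7], [11]. Applying the martingale strong law to a bounded solution of the optimality equation goes back to Mandl [16]. Vega-Amaya [20] treats limits of discounted problems and pathwise optimality in discrete time. The rescaling is the blow-up method of [12], [18], and Lemmas 4.3 and 4.4 are the classical arguments of Doob, Khasminskii [14], and Krylov and Bogoliubov. Changing a cost by the increment of a potential is known as reward shaping [17]. Coercive perturbations of the cost appear in [2], and concave functions of a Lyapunov function in [1]. The contribution here is the way these are combined.

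Three statements of [11] do not hold as printed, and we depart from them as follows.

- The existence theorem is also stated there under a second Lyapunov condition, (C2). That case is false (Section 2).
- Irreducibility is assumed there for each fixed action, but it is used for each Markov policy. We assume the latter. Without it an optimal nonrandomized Markov policy still exists, but possibly no stable one (Appendix).
- Under (C1), uniqueness for the HJB equation with bounded cost fails in the class $O(w)$, where $w$ is the Lyapunov function. It holds in the class $o(w)$ (Section 6).

Section 2 presents the example concerning (C2), and Section 3 sets up the model. The whole proof of the main theorem is in Sections 4 and 5. Section 6 deduces the results on the HJB equation, and Section 7 concludes.

**2. A Motivating Example.** This example shows why we take care to use bounded subsolutions. It draws on Lemmas 4.3 and 4.4, and nothing later depends on it.

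Condition (C2) of [11] asks for a $C^2$ function $w\ge0$ tending to infinity, with $w$ and $\nabla w$ of polynomial growth, such that $L^uw<-\varepsilon$ for all $u$ and $|\nabla w|^2\ge1/m$ outside a compact set. Here $L^u$ is the generator and $m$ is the ellipticity constant. We show that under this condition no Markov policy need be optimal. The construction is in the spirit of Fisher and Ross [9].

Let $d=1$, $N=2$, $u\in[0,1]$, $r=\sqrt{1+x^2}$, and

$$\begin{aligned}L^uf(x,1)&=r^2f''(x,1)+(r^{-2}+u)\big(f(x,2)-f(x,1)\big),\\ L^uf(x,2)&=f''(x,2)-\tfrac xr f'(x,2)+r^{-2}\big(f(x,1)-f(x,2)\big).\end{aligned}$$

Let $\mathbf 1_i$ be the indicator of mode $i$. Put $w=r+\mathbf 1_1\log r$ and $g=r\mathbf 1_1$. Then

$$L^0w(x,1)=\frac1r+\frac{1-x^2-\log r}{r^2},\qquad L^0w(x,2)=\frac1{r^3}+\frac{\log r-x^2}{r^2},$$

$$L^uw=L^0w-u\mathbf 1_1\log r,\qquad L^ug=r^{-1}\mathbf 1_2-ur\mathbf 1_1.$$

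Thus $L^0w$ is bounded and tends to $-1$, and (C2) holds with $m=2$. Take the cost $c=C_0+L^0w$, where $C_0=\|L^0w\|_\infty$. Since $L^u$ is affine in $u$, we identify a randomized action with its mean.

By Lemmas 4.3 and 4.4, every Markov policy $v$ is stable, its invariant law $\eta_v$ is equivalent to Lebesgue measure, and

$$\eta_v(L^vf)\ge0\quad\text{if }f\ge0\text{ is smooth and }L^vf\text{ is a.e. bounded above}.\tag{2.1}$$

Its average cost is

$$\rho_v=C_0+\eta_v(L^vw)+\eta_v(v\mathbf 1_1\log r).\tag{2.2}$$

Hence $\rho_v>C_0$ unless $v(\cdot,1)=0$ a.e. In that remaining case, (2.1) for $f=w-g$ gives $\rho_v\ge C_0+\eta_v(r^{-1}\mathbf 1_2)>C_0$.

Now let $v$ be the indicator of $\{|x|>n\}$. Then (2.1) for $f=g$ gives $\eta_v(vr\mathbf 1_1)\le1$, so $r\mathbf 1_1$ is integrable. Let $w_k=\chi(x/k)w$, where $\chi\in C_c^\infty$ equals $1$ near $0$. Applying (2.1) to $\|w_k\|_\infty\pm w_k$ gives $\eta_v(L^vw_k)=0$. Since $|L^vw_k|\le C(1+r\mathbf 1_1)$ uniformly in $k\ge1$, dominated convergence gives $\eta_v(L^vw)=0$. By (2.2),

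$$\rho_v-C_0\le\sup_{|x|>n}\frac{\log r}{r}\longrightarrow0\qquad(n\to\infty).$$

So the infimum of $\rho_v$ is $C_0$, and no Markov policy attains it.

**3. The Mathematical Model.** The action space $U$ is a compact metric space. The rates satisfy $\lambda_{ij}\ge0$ for $i\ne j$ and $\sum_j\lambda_{ij}=0$.

**Assumption 3.1.** *The functions $b$, $\sigma$, $\lambda_{ij}$ are continuous, and Lipschitz in $x$ uniformly in $u$. Also $\sigma\sigma'\ge mI$ for some $m>0$.*

**Assumption 3.2.** *For each nonempty proper subset $\mathcal I\subset\mathcal S$ there are $i\in\mathcal I$ and $x\in\mathbb R^d$ with $\min_u\sum_{j\notin\mathcal I}\lambda_{ij}(x,u)>0$.*

If Assumption 3.2 fails, some Markov policy never leaves $\mathcal I$. So it is necessary for the full support property [11, Lemma 4.1] on which that paper relies. It follows from the irreducibility hypothesis printed in [11] when $N\le2$, or when the set of positive rates does not depend on $u$. It also follows from the irreducibility of $[\min_u\lambda_{ij}]$ assumed in later work such as [19].

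An *admissible policy* is a process $v_t$ with values in the probability measures on $U$. It is progressively measurable for a filtration to which $Z$ is adapted, and for which $W$ and the random measure driving $S$ are Wiener and Poisson respectively. Functions of $u$ are extended to measures by integration. A policy is *Markov* if $v_t=v(Z_t)$ for a Borel map $v$, and *nonrandomized* if its values are point masses.

Under Assumption 3.1 the process is well defined and does not explode, and under a Markov policy it is a strong Markov process. See [10] and [4, Chapter 5]; unbounded coefficients are handled by stopping on leaving a ball. We write $P^v_t$ for the semigroup and $G^v=\int_0^\infty e^{-t}P_t^v\,dt$ for the resolvent. The generator is

$$L^u=A+b(\cdot,u)\cdot\nabla+\Lambda^u,\qquad Af=\operatorname{tr}(aD^2f),\qquad \Lambda^uf(x,i)=\sum_j\lambda_{ij}(x,u)f(x,j),$$

where $a=\frac12\sigma\sigma'$. A Markov policy is *stable* if it has an invariant probability measure and, from every initial point, $Z$ a.s. visits each nonempty open subset of $\mathcal X$ at arbitrarily large times. Lemma 4.3 shows that the first requirement implies the second, and that the invariant probability measure $\eta_v$ is unique.

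**The Optimization Problem.** Let $c:\mathcal X\times U\to[0,\infty)$ be continuous. Put

$$c_v(z)=c(z,v(z)),\qquad\rho_v=\eta_v(c_v),\qquad\rho^*=\inf\{\rho_v:v\text{ stable}\}.$$

**Assumption 3.3.** *Some stable policy has finite cost, that is, $\rho^*<\infty$.*

Assumptions 3.1–3.3 are in force in Sections 4–6. We keep the labels of [11] for the two alternative hypotheses.

(C1) There are $\kappa,\delta>0$ and a $C^2$ function $w\ge0$ on $\mathcal X$, tending to infinity with $|x|$, such that $L^uw\le\kappa-\delta w$ for all $u$.

(C3) $\displaystyle\liminf_{|x|\to\infty}\min_{i,u}c(x,i,u)>\rho^*$.

In [11], (C1) contains a further integrability requirement, which we do not need.

**Standard Facts.** Fix $p=d+1$. Let $\mathcal W$ be the space of functions on $\mathcal X$ whose components lie in $W^{2,p}_{loc}(\mathbb R^d)$. Such functions are $C^1$, and equations for them are understood a.e. Besides textbook martingale and ergodic theory, we use the following.

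(F1) *Itô–Krylov formula* [15, Chapter 2], applied between jumps. Under any admissible policy, $Z$ a.s. spends zero time in a given Lebesgue null set. For $f\in\mathcal W$, the process $f(Z_t)-f(Z_0)-\int_0^tL^{v_s}f(Z_s)\,ds$ is a local martingale, reduced by the exit times of $X$ from balls.

(F2) *Scalar elliptic theory* [13, Theorems 9.15, 9.11, 9.6]. On a ball $B$ let $\mathcal M=\operatorname{tr}(aD^2)+\beta\cdot\nabla-\gamma$, with $a$ Lipschitz and uniformly elliptic, $\beta$ and $\gamma$ bounded and measurable, and $\gamma\ge0$.

- (a) $\mathcal M$ is an isomorphism from $W^{2,p}(B)\cap W^{1,p}_0(B)$ onto $L^p(B)$.
- (b) For $B'\Subset B$, we have $\|g\|_{W^{2,p}(B')}\le C(\|g\|_{L^p(B)}+\|\mathcal Mg\|_{L^p(B)})$. The constant depends only on the balls and on the bounds assumed for the coefficients.
- (c) If $g\in W^{2,p}(B)$, $g\ge0$, $\mathcal Mg\le0$, and $g$ has a zero in $B$, then $g\equiv0$.

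(F3) *Schaefer's theorem* [13, Theorem 11.3]. A continuous compact map $\mathcal T$ of a Banach space into itself has a fixed point if the solutions of $f=\theta\mathcal Tf$, $0\le\theta\le1$, form a bounded set.

Since $A$ does not involve the control, two further facts follow.

*Selectors.* If $f\in\mathcal W$ and $k$ is continuous, then $(L^u-A)f+k$ is continuous in $(z,u)$. By measurable selection, $\min_u\{L^uf+k\}$ is attained by a nonrandomized Markov policy, which we call a selector.

*Compactness.* Suppose that $f_n$ and $L^{v_n}f_n$ are uniformly bounded on each ball, for some Markov policies $v_n$. Apply (F2b) to each component, with $\Lambda^{v_n}f_n$ moved to the right side. A subsequence then converges in $C^1_{loc}$ and weakly in $W^{2,p}_{loc}$. This suffices to pass to the limit in the equations below, which are linear in the second derivatives.

**4. Resolvents, Ergodicity and a Gradient Estimate.** We begin with the discounted equations.

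**Lemma 4.1.** *Let $\alpha>0$ and $0\le k\le M$. Each of the following equations has a solution $f\in\mathcal W$ with $0\le f\le M/\alpha$:*

(i) *$\min_u\{L^uf+k\}=\alpha f$, where $k$ is continuous on $\mathcal X\times U$;*

(ii) *$L^vf+k=\alpha f$, where $v$ is Markov and $k$ is Borel on $\mathcal X$.*

*Proof.* Write either equation as $\alpha f-Af=H(f)$. On a ball $B$, let $\mathcal Tf$ be the solution $g$ of $\alpha g-Ag=H(f)$ with zero boundary values. By (F2a), $\mathcal T$ is continuous and compact on $C^1(\overline B\times\mathcal S)$. If $f=\theta\mathcal Tf$, then, taking $v$ to be a selector in case (i),

$$Af+\theta b(\cdot,v)\cdot\nabla f=\alpha f-\theta\Lambda^vf-\theta k.$$

Suppose that the maximum of $f$ exceeds $M/\alpha$ and is attained at $(x,i)$. Then $\Lambda^uf(x,i)\le0$ for every $u$, so the right side is strictly positive near $(x,i)$. This contradicts (F2c) applied to $\max f-f(\cdot,i)$. A negative minimum is excluded in the same way. Thus $0\le f\le M/\alpha$.

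Now (F2a) gives $\|f\|_{W^{2,p}}\le C(1+\|f\|_{C^1})$. Together with $\|f\|_{C^1}\le\varepsilon\|f\|_{W^{2,p}}+C_\varepsilon\|f\|_\infty$, this bounds $f$ in $C^1$. So (F3) gives a solution on $B$. Let $B$ increase to $\mathbb R^d$ and use compactness. $\square$

**Lemma 4.2.** *Let $v$ be Markov and let $k\ge0$ be bounded and Borel. Then $G^vk$ is continuous. It vanishes identically if $k=0$ a.e., and is everywhere positive otherwise.*

*Proof.* By (F1), $f=G^vk$ is the solution in Lemma 4.1(ii) with $\alpha=1$, and it vanishes if $k=0$ a.e. Suppose that the set $\mathcal I$ of modes in which $f$ has a zero is nonempty. Each component satisfies $(A+b\cdot\nabla+\lambda_{ii}-1)f(\cdot,i)\le0$, so $f(\cdot,i)\equiv0$ for $i\in\mathcal I$ by (F2c). For these $i$ the equation becomes

$$k(x,i)+\sum_{j\notin\mathcal I}\lambda_{ij}(x,v(x,i))f(x,j)=0\quad\text{a.e.}$$

Here $f(\cdot,j)>0$ for $j\notin\mathcal I$, and the inequality in Assumption 3.2 holds on an open set of $x$. Hence $\mathcal I=\mathcal S$ and $k=0$ a.e. $\square$

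**Lemma 4.3.** *Suppose that a Markov policy $v$ has an invariant probability measure $\eta$. Then $\eta$ is equivalent to Lebesgue measure. For every initial law and every locally bounded Borel function $k\ge0$,*

$$\frac1T\int_0^Tk(Z_t)\,dt\longrightarrow\eta(k)\quad\text{a.s.}\tag{4.1}$$

*In particular $\eta$ is unique and $v$ is stable.*

*Proof.* The equivalence follows from $\eta=\eta G^v$ and Lemma 4.2.

Let $q(z)$ be the probability of a given shift-invariant event when $Z_0=z$. Then $q=G^vq$, and $q(Z_t)$ converges to the indicator of the event by Lévy's theorem. If $Z_0$ has law $\eta$, the law of $q(Z_t)$ does not depend on $t$. Hence $q\in\{0,1\}$ a.e. One of $q$ and $1-q$ therefore has a zero, and by Lemma 4.2 it vanishes identically.

So the stationary process is ergodic, and Birkhoff's theorem gives (4.1) for it (by truncation if $\eta(k)=\infty$). The event (4.1) is itself shift-invariant, so it has probability one from every initial point. For the last assertion take $k$ to be an indicator. $\square$

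**Lemma 4.4.** *Let $v$ be Markov, $0\le f\in\mathcal W$, and $k\ge0$ locally bounded and Borel. Suppose that $L^vf+k\le\rho$ for a constant $\rho$. If $\liminf_{|x|\to\infty}\min_ik(x,i)>\rho$, then $v$ is stable. Whenever $v$ is stable, $\eta_v(k)\le\rho$.*

*Proof.* Fix $z$ and let $\mu_T=\frac1T\int_0^TP^v_t(z,\cdot)\,dt$. By (F1) and $f\ge0$,

$$\mu_T(k)\le\rho+f(z)/T.\tag{4.2}$$

The last assertion follows from (4.1) and Fatou's lemma.

For the first, choose $\ell>\rho$ and a compact set $K$ with $k\ge\ell$ off $K$. Then $\limsup_T\mu_T(K^c)\le\rho/\ell<1$, so $\mu_T$ has a nonzero vague limit $\mu$ along some sequence $T\to\infty$. Let $g\ge0$ be continuous with compact support. Since $G^vg$ is continuous and $|\mu_T(P^v_tg-g)|\le2t\|g\|_\infty/T$,

$$\mu(G^vg)\le\liminf\mu_T(G^vg)=\mu(g).$$

The measures $\mu G^v$ and $\mu$ have the same mass, so they are equal. Therefore $y(t)=\mu(P_t^vg)$ satisfies $y(t)=e^t\int_t^\infty e^{-s}y(s)\,ds$, which gives $y'=0$. Thus $\mu$ is invariant, and Lemma 4.3 applies after normalization. $\square$

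The next estimate replaces Harnack's inequality.

**Lemma 4.5.** *Let $0\le f_n\in\mathcal W$, let $v_n$ be Markov, and put $s_n(x)=1+\sum_if_n(x,i)$. Suppose that $|L^{v_n}f_n|/s_n$ is bounded on each ball, uniformly in $n$. Then so are $|\nabla f_n|/s_n$ and $s_n/s_n(0)$.*

*Proof.* The second bound follows from the first by integrating $\nabla\log s_n$. Put $g_n=\sum_i|\nabla f_n(\cdot,i)|$. If the first bound fails, then for some $R$ and along a subsequence,

$$M_n=\max_{|x|\le R}\,(R-|x|)\frac{g_n(x)}{s_n(x)}\longrightarrow\infty.$$

Let $x_n$ attain the maximum. We may assume that $x_n\to x_\infty$. Put

$$r_n=\frac{s_n(x_n)}{g_n(x_n)}=\frac{R-|x_n|}{M_n}\longrightarrow0,\qquad F_n(y,i)=\frac{f_n(x_n+r_ny,i)}{s_n(x_n)}\quad\text{for }|y|\le\frac{M_n}2.$$

At the points $x=x_n+r_ny$ we have $R-|x|\ge(R-|x_n|)/2$, and hence $g_n/s_n\le2/r_n$. It follows that $s_n(x)\le e^{2|y|}s_n(x_n)$. The hypothesis gives $|Af_n|\le C(s_n+g_n)$ for $|x|\le R$. Consequently

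$$0\le F_n\le e^{2|y|},\qquad\big|\operatorname{tr}\big(a(x_n+r_ny,i)D^2F_n(y,i)\big)\big|\le C(r_n^2+2r_n)e^{2|y|}.$$

By (F2b), a subsequence converges in $C^1_{loc}$ and weakly in $W^{2,p}_{loc}$ to some $F\ge0$. It satisfies $\operatorname{tr}(a(x_\infty,i)D^2F(\cdot,i))=0$ on $\mathbb R^d$. After a linear change of variables each component is a nonnegative harmonic function, so it is constant by Liouville's theorem. This contradicts $\sum_i|\nabla F_n(0,i)|=1$. $\square$

**5. Existence of an Optimal Policy.** Let $c_n=c\wedge n$. By Lemma 4.1 there is $V_n\in\mathcal W$ with $0\le V_n\le n^2$ and $\min_u\{L^uV_n+c_n\}=V_n/n$. Let $v_n$ be a selector, and put

$$\rho_n=\tfrac1n\inf V_n,\qquad h_n=V_n-\inf V_n.$$

Then $h_n$ is bounded and nonnegative, and

$$\min_u\{L^uh_n+c_n\}=\rho_n+h_n/n\ge\rho_n.\tag{5.1}$$

**Lemma 5.1.** *For every admissible policy $v$ and every initial law, $\liminf_TJ_T(v)\ge\sup_n\rho_n$ a.s. In particular $\rho_n\le\rho^*$.*

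*Proof.* By (F1) and (5.1),

$$Y_t=h_n(Z_t)+\int_0^t\big(c_n(Z_s,v_s)-\rho_n\big)\,ds$$

is a local submartingale. Its increments over intervals of length at most one are bounded by $n^2+n$, so it is a submartingale. The martingale part of $(Y_k)_{k\in\mathbb N}$ has bounded increments and is therefore $o(k)$ a.s. Hence $\liminf Y_T/T\ge0$. Since $h_n$ is bounded and $c\ge c_n$, the first claim follows. For the second, apply it to stable policies and use (4.1). $\square$

Under (C3), fix a number $\ell>\rho^*$ and a set $K=\overline B\times\mathcal S$, with $B$ a ball, such that $c\ge\ell$ off $K$. We consider only $n\ge\ell$.

**Lemma 5.2.** *Under (C3), the functions $h_n$ are bounded on each ball, uniformly in $n$.*

*Proof.* Let $\tau\le\infty$ be the hitting time of $K$ under $v_n$. Since $V_n$ is bounded, (F1) gives

$$V_n(z)=\mathbb E_z\Big[\int_0^\tau e^{-t/n}c_n\big(Z_t,v_n(Z_t)\big)\,dt+e^{-\tau/n}V_n(Z_\tau)\mathbf 1_{\tau<\infty}\Big]\ge\min\Big\{n\ell,\ \min_KV_n\Big\}.$$

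As $\inf V_n\le n\rho^*<n\ell$, the function $h_n$ has a zero in $K$.

By (5.1), $|L^{v_n}h_n|\le\rho^*+h_n+\max_uc$. So Lemma 4.5 applies to $h_n$, and it suffices to bound $t_n=1+\sum_ih_n(0,i)$.

Suppose that $t_n\to\infty$ along a subsequence, and divide (5.1) by $t_n$. By Lemma 4.5 and compactness, $h_n/t_n$ has a limit point $\psi\in\mathcal W$ such that

$$\psi\ge0,\qquad\sum_i\psi(0,i)=1,\qquad\psi(z_0)=0\text{ for some }z_0\in K,\qquad\min_uL^u\psi=0.\tag{5.2}$$

Under a selector $v$ for the last equation, $\psi(Z_t)$ is a nonnegative local martingale. Hence $G^v(\psi\wedge1)(z_0)\le\psi(z_0)=0$. Lemma 4.2 gives $\psi\equiv0$, a contradiction. $\square$

**Theorem 5.1.** *Under Assumptions 3.1–3.3 and (C3), there is a stable, nonrandomized Markov policy $v^*$ such that (1.3) and (1.4) hold for every initial law.*

*Proof.* By Lemma 5.2 and compactness, along a subsequence $h_n\to V\ge0$ and $\rho_n\to\rho\le\rho^*$, where $V\in\mathcal W$ and

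$$\min_u\{L^uV+c\}=\rho.\tag{5.3}$$

Let $v^*$ be a selector. By Lemma 4.4 it is stable, and

$$\rho^*\le\rho_{v^*}\le\rho\le\rho^*.$$

Now (1.3) follows from Lemma 4.3, and (1.4) from Lemma 5.1. $\square$

We turn to (C1), and put $\phi=(1+w)^{1/3}$.

**Lemma 5.3.** *Under (C1), $\frac1T\int_0^TL^{v_t}\phi(Z_t)\,dt\to0$ a.s., for every admissible policy and every initial law.*

*Proof.* By conditioning we may assume that $X_0$ is bounded. The integral equals $\phi(Z_T)-\phi(Z_0)-M_T$. Here $M$ is a local martingale with $\langle M\rangle_T=\int_0^T\Gamma^{v_t}(Z_t)\,dt$, where

$$\Gamma^u(x,i)=|\sigma'\nabla\phi|^2(x,i)+\sum_j\lambda_{ij}(x,u)\big(\phi(x,j)-\phi(x,i)\big)^2.$$

We claim that

$$\Gamma^u\le\frac2\phi L^u(\phi^3)-3L^u(\phi^2)\le2\kappa-3L^u(\phi^2).$$

The differential part of the middle expression equals $3|\sigma'\nabla\phi|^2$. For the jump part, with $s=\phi(x,i)$ and $t=\phi(x,j)$, use

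$$\tfrac2s(t^3-s^3)-3(t^2-s^2)=(t-s)^2\big(1+\tfrac{2t}s\big).$$

The second inequality holds because $L^uw\le\kappa$ and $\phi\ge1$.

By (F1), $\mathbb E\langle M\rangle_T\le CT$ for $T\ge1$. Doob's inequality, and optional stopping applied to $L^uw\le\kappa$, now give

$$\mathbb P\Big(\sup_{t\le T}|M_t|>T^{2/3}\Big)\le CT^{-1/3},\qquad\mathbb P\Big(\sup_{t\le T}\phi^3(Z_t)>T^2\Big)\le CT^{-1}.$$

By the Borel–Cantelli lemma along $T=2^k$, both $M_T$ and $\phi(Z_T)$ are $O(T^{2/3})$ a.s. $\square$

**Theorem 5.2.** *Under Assumptions 3.1–3.3 and (C1), the conclusion of Theorem 5.1 holds.*

*Proof.* By concavity of the cube root, $L^u\phi\le(\kappa-\delta w)/(3\phi^2)$. Therefore

$$\tilde c=c+\kappa-L^u\phi\tag{5.4}$$

is continuous, nonnegative, and tends to infinity with $|x|$, uniformly in $u$. By Lemma 5.3, its averages are $J_T(v)+\kappa+o(1)$ a.s. under every admissible policy. By (4.1), its optimal value over stable policies is $\rho^*+\kappa<\infty$. So $\tilde c$ satisfies (C3), and Theorem 5.1 for $\tilde c$ gives the result for $c$. $\square$

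This completes the proof of the main theorem.

**6. Hamilton-Jacobi-Bellman Equations.** The functions $h_n$ also give the uniqueness and verification results of [11, Theorems 6.2 and 6.3], without a boundedness assumption on $c$.

We work in $\mathcal W$. A solution of (5.3) in $W^{2,s}_{loc}$, $s\ge2$, belongs to $\mathcal W$ by Sobolev embedding and $L^p$ regularity [13, Lemma 9.16]. If $c$ is locally Lipschitz in $x$, uniformly in $u$, then $AV$ is locally Hölder continuous and $V\in C^2$ [13, Theorem 9.19].

**Lemma 6.1.** *Let $v$ be stable, let $f\in\mathcal W$ be bounded below, and let $F\subset\mathcal X$ be compact with nonempty interior. If $L^vf\le0$ off $F$, then $f\ge\min_Ff$. If $L^vf\le0$ on $\mathcal X$, then $f$ is constant.*

*Proof.* The hitting time $\tau$ of $F$ is a.s. finite, and $f(Z_{t\wedge\tau})$ is a supermartingale bounded below. Hence $f(z)\ge\mathbb E_zf(Z_\tau)$. For the second claim, shrink $F$ to an arbitrary point. $\square$

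**Theorem 6.1.** *Suppose that Assumptions 3.1–3.3 and (C3) hold. Let $(V,\rho^*)$ be the solution of (5.3) constructed above.*

(i) *If $(V',\rho')$ solves (5.3), $V'\in\mathcal W$ is bounded below and $\rho'\le\rho^*$, then $\rho'=\rho^*$ and $V'-V$ is constant.*

(ii) *A Markov policy $v$ is stable and a.s. optimal if and only if $L^vV+c_v=\rho^*$ a.e.*

*Proof.* Limits are taken along the subsequence that defines $V$.

(i) Let $v$ be a selector for $V'$. By Lemma 4.4 it is stable and $\rho^*\le\rho_v\le\rho'$, so $\rho'=\rho^*$. Put $\varepsilon_n=(\rho^*-\rho_n)/(\ell-\rho^*)$. The function $f_n=(1+\varepsilon_n)V'-h_n$ is bounded below, and by (5.1),

$$L^vf_n\le\rho^*-\rho_n-\varepsilon_n(c_v-\rho^*)\le0\quad\text{off }K.$$

Lemma 6.1 gives $f_n\ge\min_Kf_n$. In the limit, $V'-V$ is bounded below. Since $L^v(V'-V)\le0$, it is constant.

(ii) Sufficiency follows from Lemma 4.4. Conversely, let $v$ be stable with $\rho_v=\rho^*$, and put

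$$D_n=L^vh_n+(c_n)_v-\min_u\{L^uh_n+c_n\}\ge0.$$

Apply Lemma 4.4 with $f=n^2-h_n$, $k=D_n+n-(c_n)_v$ and the constant $n-\rho_n$. It gives $\eta_v(D_n)\le\rho^*-\rho_n\to0$. The second derivatives cancel in $D_n$, so $D_n\to L^vV+c_v-\rho^*$ a.e. By Fatou's lemma and Lemma 4.3, this limit vanishes a.e. $\square$

**Theorem 6.2.** *Suppose that Assumptions 3.1–3.3 and (C1) hold and that $c$ is bounded. Then (5.3) has a solution $(V,\rho)$ with $V\in\mathcal W$ and $V=o(w)$, unique up to adding a constant to $V$. It satisfies $\rho=\rho^*$ and assertion (ii) of Theorem 6.1.*

*Proof.* Every Markov policy $v$ is stable, by Lemma 4.4 with $f=w$ and $k=\delta w$. Let $\tilde h_n\to\tilde V$ be the functions constructed for the cost (5.4). Then $V=\tilde V-\phi$ solves (5.3) with $\rho=\rho^*$ and has the same minimizers. This gives assertion (ii).

Outside a compact set independent of $n$,

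$$L^v(2\phi-\tilde h_n)\le L^v\phi+\|c\|_\infty+\kappa\le0.$$

Lemma 6.1 gives $\tilde V\le2\phi+C$ in the limit. Thus $|V|\le\phi+C=o(w)$.

Let $(V',\rho')$ and $(V'',\rho'')$ be two solutions in $o(w)$, with $\rho'\le\rho''$. For a selector $v$ of $V'$, the difference $f=V'-V''$ satisfies $L^vf\le\rho'-\rho''\le0$. Apply Lemma 6.1 to $f+\varepsilon w$, with a set $F$ off which $L^vw\le0$, and let $\varepsilon\downarrow0$. This shows that $f$ is bounded below. Hence $f$ is constant and $\rho'=\rho''$. $\square$

*Remark 6.1.* The class $o(w)$ cannot be enlarged to the class $O(w)$ of [11, Theorem 6.4]. Take $d=1$, $N=2$, $c=0$ and no control. With $r=\sqrt{1+x^2}$ and $g=xe^{\sqrt r}$, let the two modes have generators $r^2\partial^2$ and $\partial^2-x\partial$, and let

$$\lambda_{12}=\frac{r^2g''}{g}=\frac{3\sqrt r}2+\frac{x^2}{4r}-\frac{3x^2}{4r^{3/2}},\qquad\lambda_{21}=e^{-\sqrt r}.$$

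These rates are positive and Lipschitz. Choose a $C^2$ function $w\ge0$ with $w(x,1)=|g|(1+|x|^{-1/2})$ and $w(x,2)=x^2$ for $|x|\ge1$. Then $Lw/w$ tends to $-\frac12$ in mode 1 and to $-2$ in mode 2, so (C1) holds. The additional requirement in [11], that $\mathbb E_zw(Z_t)$ and $\mathbb E_z|Lw(Z_t)|$ be locally bounded, holds because $Lw\le\kappa$ and $|Lw|\le C(1+w)$. Yet both $V=0$ and $V=(x+g,\,x)$ solve $LV=0$, vanish at $x=0$, and are $O(w)$.

**7. Conclusions.** Under Assumptions 3.1–3.3 and a near-monotone cost, one sequence of bounded discounted value functions yields the pathwise lower bound, the solution of the HJB equation and a stable nonrandomized optimal policy. The case (C1) follows by a change of cost. The only elliptic theory quoted is scalar and linear. No topology on policies, description of extreme occupation measures, or uniqueness theorem for the forward equation is required.

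**Appendix.** Here we drop Assumption 3.2. In particular, this covers the hypothesis printed in [11], that the rate matrix is irreducible for each fixed $(x,u)$.

**Theorem A.1.** *Suppose that Assumptions 3.1 and 3.3 hold, together with (C1) or (C3). Then there are a constant $\rho\le\rho^*$ and a nonrandomized Markov policy $v^*$ with an invariant probability measure, such that (1.3) and (1.4) hold with $\rho$ in place of $\rho^*$, for every initial law.*

*Proof.* Assumption 3.2 was used only for the positivity in Lemma 4.2. For a stable policy, positivity holds without it. Indeed, if $k$ is not a.e. zero, then $f=G^vk$ is continuous and not identically zero, since $f-L^vf=k$. The nonnegative supermartingale $e^{-t}f(Z_t)$ a.s. takes a positive value at some time, so it cannot start at zero.

Thus Lemmas 4.2 and 4.3 hold for stable policies. So $\rho^*$ is well defined, and Lemma 5.1 and the reduction (5.4) remain valid. We may therefore assume (C3). Two steps involved policies not known to be stable, and we replace them.

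*Exclusion of (5.2).* Take a stable $v$ with $\rho_v<\infty$, and put $\psi_n=h_n/t_n$. Since $L^vh_n\ge-c_v$ and $h_n$ is bounded, (F1) gives

$$G^v\psi_n-\psi_n+t_n^{-1}G^vc_v\ge0.$$

The $\eta_v$-integral of the left side is $\rho_v/t_n\to0$. Fatou's lemma, used for $\eta_v$ and then for $G^v$, yields $G^v\psi\le\psi$ a.e. By continuity $G^v(\psi\wedge1)(z_0)=0$, which is the same contradiction as before. We thus obtain (5.3) and a selector $v^*$. Lemma 5.1 gives (1.4) with the constant $\rho$.

*Convergence of $J_T(v^*)$.* Let $q(z)$ be the probability, starting from $z$, that $J_T(v^*)$ has no limit in $[0,\infty]$. Then $q=P_t^{v^*}q=G^{v^*}q$, so $q$ is continuous. For each $z$, the proof of Lemma 4.4 gives a nonzero invariant vague limit $\mu$ of $\mu_T$, and $\limsup\mu_T(K^c)\le\rho/\ell$. Birkhoff's theorem gives $\mu(q)=0$. Passing to the limit in

$$q(z)=\mu_T(q)\le\mu_T(q\mathbf 1_K)+\mu_T(K^c)\sup q,$$

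we find $\sup q\le(\rho/\ell)\sup q$. Hence $q=0$. The limit of $J_T(v^*)$ is at least $\rho$ by Lemma 5.1. Its mean is at most $\rho$ by (4.2) and Fatou's lemma. So it equals $\rho$ a.s. $\square$

*Example A.1.* Stability cannot be added to Theorem A.1, even when each fixed action gives an irreducible matrix. Let $N=3$, $U=\{-1,1\}$ and $dX=-X\,dt+\sqrt2\,dW$. Let the mode jump from $i$ to $i+u\pmod 3$ at rate one, and let $c=x^2+\mathbf 1_3$. Constant policies are stable, and both (C1) and (C3) hold.

A policy that uses $u=1$ in mode 1 and $u=-1$ in mode 2 never returns to mode 3, and its cost is $1$. The invariant measure of a stable policy charges mode 3, so its cost exceeds $1$. Hence no stable policy is optimal.
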